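\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\conv}{conv}
\def\P{\mathbb{P}}\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\Q{\mathbb{Q}}
\def\F{\mathbb{F}}\def\G{\mathbb{G}}\def\1{\mathbf{1}}
\def\Ac{\mathcal{A}}\def\Bc{\mathcal{B}}\def\Ec{\mathcal{E}}\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}\def\Nc{\mathcal{N}}\def\Pc{\mathcal{P}}\def\Sc{\mathcal{S}}
\def\Tc{\mathcal{T}}\def\Cb{\bar{C}}

\begin{document}
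\title{Power Utility Maximization with Non-Convex Constraints in a Semimartingale Model under Full/Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of the expected utility $x^\gamma$, $\gamma>0$, of terminal wealth in a market with finitely many semimartingale assets and an arbitrary filtration. The portfolio is constrained to a predictable set which contains the origin and is closed modulo null investments, but need not be convex or bounded. We prove that the value is finite and attained under every change of probability with density bounded above and away from zero if and only if the terminal utilities are uniformly integrable. In that case the value function is the minimal solution of a backward stochastic differential equation and its only solution in a uniform integrability class, and every predictable maximizer of the generator is an optimal strategy. It follows that, for a given market and constraint, a finite value implies all these conclusions for every exponent $\gamma$ except at most one. At this critical exponent the optimal strategy, and even the solution of the equation, may fail to exist. We apply the results to a default model and to an agent whose information contains the asset returns.
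\end{abstract}

\section{Introduction}

For an investor with power utility, the value of the portfolio problem is the product of a power of the current wealth and of a process $J$ which does not depend on the wealth. Dynamic programming suggests that $J$ solves a backward stochastic differential equation (BSDE), and that an optimal strategy is obtained by maximizing its generator at each date. This paper asks when that procedure is correct for the criterion $x^\gamma$ with $\gamma>0$, if the prices may jump and the portfolio constraints are not convex.

The problem goes back to Merton \cite{mer}. In general incomplete markets, the existence of an optimal strategy is obtained by convexity methods, see Kramkov and Schachermayer \cite{ks99,ks03} and, for convex constraints, Karatzas and Kardaras \cite{kk}. Lim and Quenez \cite{lq} consider one unconstrained asset with bounded coefficients, driven by a Brownian motion and a default time. For $\gamma\in(0,1)$ and a finite value, their main theorem states that $J$ is the minimal solution of a BSDE, and that a strategy is optimal exactly when it maximizes the generator. Their proof starts from the optimal strategy given by \cite{ks99}. The closest general result is due to Nutz \cite{nbell}, who treats semimartingales, closed constraints, consumption and exponents of either sign. He obtains the equation and the minimality of $J$ \emph{under the assumption that an optimal strategy exists}. He shows that optimal strategies maximize the generator. For $\gamma\in(0,1)$ and non-convex constraints he obtains only partial results on the converse, see \cite[Remark 3.3]{nbell}.

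Existence under non-convex constraints is known in particular models. Hu, Imkeller and M\"uller \cite{him} and Cheridito and Hu \cite{ch} solve a quadratic BSDE in a Brownian filtration with a bounded market price of risk. Morlais \cite{mor} extends this method to continuous filtrations, and Nutz \cite{nlevy} treats L\'evy models under additional conditions. Frei, Mocha and Westray \cite{fmw} show that the BSDE can have many solutions, even without constraints. Recently, \v{C}ern\'y and Ruf \cite{cr} have studied when the maximizer of a local criterion is integrable with respect to the returns. Their criterion is concave, and their argument uses its first-order conditions.

Our main result, Theorem \ref{main}, removes the assumption that an optimal strategy exists and proves existence together with the BSDE. Besides the measurability and closedness conditions of Assumption \ref{ass}, it requires only that the terminal utilities be uniformly integrable. This condition is also necessary if existence is to persist under bounded changes of probability. No martingale measure, martingale representation or bound on the coefficients is assumed. The theorem also gives the converse left partly open in \cite{nbell} and a class in which the BSDE has exactly one solution.

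The condition is mild. For $\gamma<1$ it holds for every constraint once the unconstrained value is finite, which is the hypothesis of \cite{lq}. It also holds whenever the constrained value is finite for some larger exponent. So there is at most one exponent at which the value is finite and the conclusions fail. We show by examples that this exception occurs, in markets which have an equivalent local martingale measure.

The difficulty is tied to the sign of the exponent. For a negative exponent, Fatou's lemma shows that an admissible maximizer of the generator is optimal \cite{nbell}. For a positive exponent the inequality goes the wrong way, and without convexity a maximizing sequence cannot be averaged. We first remove the possible singular part of $J$ by restarting the problem just before that part acts. We then compare the exponents $\gamma$ and $\gamma/2$, which controls all portfolios that do locally as well as the riskless asset.

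Section 2 sets up the market. Section 3 contains the main theorem, the study of the critical exponent and the application to the default model. Section 4 deals with partial information. The longer proofs are collected in the appendices.

\section{The model}

Let $T<\infty$ and let $(\Omega,\Fc,\P)$ carry a filtration $\F=(\Fc_t)_{0\le t\le T}$ with the usual conditions, with $\Fc_0$ trivial and $\Fc=\Fc_T$. The riskless asset has price $1$. The returns of the risky assets form an $\R^d$-valued semimartingale $R$ with $R_0=0$.

Put $h(x)=x\1_{|x|\le1}$. Let $(b,c,F)$ be the differential characteristics of $R$ relative to $h$ and to a predictable non-decreasing process $A$. We choose them as in \cite[II.2.9]{js}, so that
\begin{equation}\label{good}
c=0\quad\text{and}\quad b=\int h(x)F(dx)\qquad\text{on }\{\Delta A>0\}.
\end{equation}
The abbreviation a.e.\ refers to the $\sigma$-finite measure $\P\otimes A$ on the predictable $\sigma$-field $\Pc$. A predictable process $w$ is called $A$-integrable if $\int_0^T|w|\,dA<\infty$ a.s. We use the following sets:
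\begin{itemize}
\item $\Tc$ is the set of stopping times with values in $[0,T]$.
\item $\Sc^+$ is the set of non-negative special semimartingales.
\item $C^0_t=\{y\in\R^d: F_t(y^\top x<-1)=0\}$ is the set of portfolios which keep the wealth non-negative.
\item $\Nc_t=\{y\in\R^d: y^\top b_t=0,\ c_ty=0,\ F_t(y^\top x\ne0)=0\}$ is the space of null investments.
\end{itemize}
The proportions of wealth held in the risky assets must belong to a set $C_t(\omega)\subset\R^d$. We write $\Cb=C\cap C^0$. The following assumption is in force throughout.

\begin{Assumption}\label{ass}
The graph of $C$ belongs to $\Pc\otimes\Bc(\R^d)$, the set $C$ contains $0$, and $\Cb+\Nc$ is closed a.e.
\end{Assumption}

\begin{Remark}
We have $\Cb+\Nc=(C+\Nc)\cap C^0$, and $C^0$ is closed. Hence the closedness condition holds if $C=\R^d$, if $C$ is compact, or if $C$ is closed and either $d=1$ or $\Nc=\{0\}$. Conditions of this type are due to Czichowsky and Schweizer \cite{cs}. Without one, existence fails even for a convex cone and constant coefficients \cite[Example 3.5]{nlevy}.
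\end{Remark}

\begin{Definition}
The set $\Ac$ of admissible strategies consists of the predictable $R$-integrable processes $\pi$ with values in $C$ such that $\pi^\top\Delta R\ge-1$. For $\rho\in\Tc$, $\Ac_\rho$ is the set of those which vanish on $[0,\rho]$.
\end{Definition}

The condition on the jumps is equivalent to $\pi\in C^0$ a.e. The set $\Ac$ is stable under pasting along predictable sets. With initial capital $1$, the wealth is the stochastic exponential $X^\pi=\Ec(\int\pi\,dR)$, which may jump to zero. The truncations $\pi^{(k)}=\pi\1_{|\pi|\le k}$ are admissible, and dominated convergence in the exponential formula gives
\begin{equation}\label{trunc}
X^{\pi^{(k)}}\to X^\pi\quad\text{uniformly on $[0,T]$ in probability.}
\end{equation}

We fix $\gamma>0$ and an integrable random variable $D>0$. The classical case is $\gamma<1$ and $D=1$. We set $G^\pi=(X^\pi)^\gamma$ and consider
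\begin{equation}\label{pb}
V=V(\gamma)=\sup_{\pi\in\Ac}\E\big[DG^\pi_T\big].
\end{equation}

\section{Power utility}

\subsection{The value function and the BSDE}

The dynamic version of (\ref{pb}) is
\[
J(\rho)=\esssup_{\pi\in\Ac_\rho}\E\big[DG_T^\pi\,\big|\,\Fc_\rho\big],\qquad\rho\in\Tc .
\]
We denote by $J^k(\rho)$ the same quantity for strategies bounded by $k$.

To each $Y\in\Sc^+$ we associate two coefficients, see \cite[III.3c and III.4]{js}. The first is a predictable process $Z$ such that $Z^\top cZ$ is $A$-integrable and $d\langle R^c,Y^c\rangle=cZ\,dA$. The second is the conditional expectation $U_t(x)$ of $\Delta Y_t$ given $\Pc\otimes\Bc(\R^d)$ under the Dol\'eans measure of the jumps of $R$. Thus $Y_-+U\ge0$ and, for every predictable function $\psi\ge0$,
\begin{equation}\label{U}
\E\sum_{t:\,\Delta R_t\ne0}Y_t\,\psi_t(\Delta R_t)=\E\int_0^T\!\!\int\big(Y_{t-}+U_t(x)\big)\psi_t(x)F_t(dx)\,dA_t .
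\end{equation}
For $y\in C^0$ we put
\begin{equation}\label{gen}
\begin{aligned}
f^Y(y)={}&\gamma y^\top(Y_-b+cZ)+\frac{\gamma(\gamma-1)}2\,Y_-\,y^\top cy\\
&+\int\Big[(Y_-+U(x))\big((1+y^\top x)^\gamma-1\big)-\gamma Y_-\,y^\top h(x)\Big]F(dx),
\end{aligned}
\end{equation}
and $\hat f^Y=\sup_{y\in\Cb}f^Y(y)$. Up to the factor $\gamma$, this is the generator of \cite{nbell}. By Lemmas \ref{sel} and \ref{ito} below, $f^Y$ is a.e.\ well defined in $(-\infty,\infty]$ and $\hat f^Y$ has a predictable version. Since $f^Y(0)=0$, we have $\hat f^Y\ge0$. The BSDE is
\begin{equation}\label{bsde}
-\,dY_t=\sup_{y\in\Cb_t}f^Y_t(y)\,dA_t-dM_t,\qquad Y_T=D .
\end{equation}

\begin{Definition}
A \emph{supersolution} of (\ref{bsde}) is a process $Y\in\Sc^+$ such that $Y_T=D$, $\hat f^Y$ is $A$-integrable and
\[
-\,dY=\hat f^Y dA+dK-dM,
\]
where $M$ is a local martingale and $K$ is predictable, c\`adl\`ag and non-decreasing with $K_0=0$. It is a \emph{solution} if $K=0$. It is \emph{regular} if $\{Y_\rho G^\pi_\rho:\pi\in\Ac,\ \rho\in\Tc\}$ is uniformly integrable.
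\end{Definition}

Classical dynamic programming arguments, as in \cite{elk,lq,nbell}, give the next result.

\begin{Proposition}\label{dp}
A supersolution exists if and only if $V<\infty$. In that case there is a c\`adl\`ag process $J$ with $J_\rho=J(\rho)$ for all $\rho\in\Tc$, and $J$ is the minimal supersolution. Moreover $J$ and $J_-$ are strictly positive, and $J^k(t)\uparrow J_t$ a.s.\ for each $t$.
\end{Proposition}

\noindent We prove this proposition in Appendix \ref{appA}.

\subsection{Existence, uniqueness and optimal strategies}

\begin{Theorem}\label{main}
Under Assumption \ref{ass}, the following assertions are equivalent:
\begin{enumerate}
\item[\rm(i)] The family $\{DG_T^\pi:\pi\in\Ac\}$ is uniformly integrable.
\item[\rm(ii)] For every probability $\Q$ whose density with respect to $\P$ is bounded above and away from zero, the supremum of $\E_\Q[DG^\pi_T]$ over $\Ac$ is finite and attained.
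\item[\rm(iii)] The BSDE (\ref{bsde}) has a regular solution.
\end{enumerate}
If they hold, then:
\begin{enumerate}
\item[\rm(a)] $J$ is the minimal solution of (\ref{bsde}) and its only regular solution. In particular it is the only solution dominated by a constant multiple of $J$.
\item[\rm(b)] There is a predictable $\Cb$-valued process $\hat\pi$ with $f^J(\hat\pi)=\hat f^J$ a.e. Every such process is $R$-integrable, admissible and optimal.
\item[\rm(c)] For every $\pi\in\Ac$,
\begin{equation}\label{loss}
V-\E[DG_T^\pi]=\E\int_0^TG^\pi_{t-}\big(\hat f^J_t-f_t^J(\pi_t)\big)\,dA_t .
\end{equation}
Hence $\pi$ is optimal if and only if it maximizes $f^J$ over $\Cb$ a.e.\ on $\{X^\pi_->0\}$.
\end{enumerate}
\end{Theorem}

\noindent The proof occupies Appendix \ref{appB}. Condition (i) can be checked from the value alone.

\begin{Corollary}\label{cor}
All the assertions of Theorem \ref{main} hold in each of the following cases:
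\begin{enumerate}
\item[\rm(1)] $\gamma<\gamma^*$, where $\gamma^*=\sup\{\gamma'>0:V(\gamma')<\infty\}\in[0,\infty]$.
\item[\rm(2)] $\gamma<1$ and the value is finite when $C$ is replaced by its convex hull. This is the case if the unconstrained value is finite, or if $C$ is convex and $V<\infty$.
\end{enumerate}
In particular, for every $\gamma\ne\gamma^*$, they hold if and only if $V(\gamma)<\infty$.
\end{Corollary}

\begin{proof}
In case (1), choose $\gamma'>\gamma$ with $V(\gamma')<\infty$. For every event $B$ and every $\pi\in\Ac$, H\"older's inequality gives
\[
\E[DG_T^\pi\1_B]\le V(\gamma')^{\gamma/\gamma'}\,\E[D\1_B]^{1-\gamma/\gamma'},
\]
and (i) follows. In case (2), (i) follows from Lemma \ref{convex} with $\zeta=D$ and $\rho=T$. Finally $V(\gamma)=\infty$ for $\gamma>\gamma^*$.
\end{proof}

\subsection{The critical exponent}

It remains to consider $\gamma=\gamma^*$ with a finite value. In two common situations the BSDE still holds.

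\begin{Proposition}\label{crit}
Let $\gamma<1$ and $V<\infty$. Suppose that $C$ is contained in a fixed ball, or that $R$ is continuous and $b=c\alpha$ for a predictable $\alpha$ such that $\alpha^\top c\alpha$ is $A$-integrable. Then $J$ is the minimal solution of (\ref{bsde}).
\end{Proposition}

\noindent This is proved in Appendix \ref{appC}. The first example shows that existence and verification can fail even when both of these conditions hold.

\begin{Example}\label{bessel}
Let $\gamma\in(0,1)$, $D=1$ and $C=\{0,1\}$. Let $B$ be a three-dimensional Bessel process, $dB=dt/B+dW$, $B_0=1$, in its own filtration. Take $B^{-1/\gamma}$ as the price, so that
\[
dR=\frac{1-\gamma}{2\gamma^2B^2}\,dt-\frac1{\gamma B}\,dW .
\]
The law of the Bessel process of dimension $2+1/\gamma$ is equivalent to $\P$ on $\Fc_T$ \cite[Chapter XI]{ry}, and it makes the price a local martingale.

Since $\pi^2=\pi$, we have $G^\pi=\Ec(-\int\pi B^{-1}dW)$ for every $\pi\in\Ac$. Hence $J=1$, the strategy $0$ is optimal, and $f^J(0)=f^J(1)=0$. The strategy $1$ therefore maximizes the generator. It is not optimal, because $\E[G_T^1]=\E[1/B_T]<1$. So the converse discussed in \cite[Remark 3.3(iii)]{nbell} is false under the sole assumptions of that paper.

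It follows that (i) fails, and so does (ii). Thus there is a probability $\Q\sim\P$ under which the problem with $D=1$ has a finite value and no optimal strategy.
\end{Example}

The second example shows that, with one default and an unbounded constraint, the BSDE itself can fail.

\begin{Example}\label{nosol}
Let $\gamma\in(0,1)$, let $\tau$ be exponential with parameter $1$, and let $\F$ be generated by $N_t=\1_{\tau\le t}$. Put $a_t=1/(T-t)$ for $t<T$ and $a_T=1$. Define $\beta_t\ge1$ by $(1+a_t\beta_t)^\gamma=1+\gamma a_t$, and take
\[
R_t=\beta_\tau N_t-t\wedge\tau,\qquad C_t=\{0,a_t\},\qquad D=1+N_T,\qquad A_t=t .
\]
Replacing the default intensity by $1/\beta_t$ gives an equivalent local martingale measure. For bounded $\pi\in\Ac$, the process
\[
G^\pi_t=\exp\Big(-\gamma\int_0^{t\wedge\tau}\pi_s\,ds\Big)(1+\gamma\pi_\tau N_t)
\]
is a martingale. Hence $V\le2$ and $J\le2$, by (\ref{trunc}) and Fatou's lemma. For $t<s<T$ and $\pi=a\1_{]t,s]}$,
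\[
\E[DG_T^\pi|\Fc_t]=2-\E[G_T^\pi\1_{\tau>T}|\Fc_t]\ge2-\exp\Big(-\gamma\int_t^sa_u\,du\Big).
\]
Letting $s\uparrow T$, we get $J_t=2$ for all $t<T$.

A solution $Y$ would dominate $J$. It would then satisfy $\Delta Y_T\le0$, and $\Delta Y_T\le-1$ on $\{\tau>T\}$. But $A$ is continuous, so $\Delta Y_T=\Delta M_T$ has zero conditional mean given $\Fc_{T-}$. Therefore (\ref{bsde}) has no solution, although $V=2$.
\end{Example}

\subsection{The default model}\label{default}

Let $W$ be an $\F$-Brownian motion and let $N_t=\1_{\tau\le t}$ have compensator $\int\lambda\,dt$. The filtration may contain other sources of randomness. Let $D=1$, $\gamma<1$ and
\[
dR=\mu\,dt+\sigma\,dW+\beta\,dN ,
\]
with predictable coefficients such that $\sigma>0$, $\beta>-1$ and $\int_0^T(|\mu|+\sigma^2)dt<\infty$. With $A_t=t$, $\mathcal Z=\sigma Z$ and $\mathcal U=U(\beta)$, the generator is
\begin{equation}\label{gendef}
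f^Y(y)=\gamma y(\mu Y_-+\sigma\mathcal Z)+\frac{\gamma(\gamma-1)}2y^2\sigma^2Y_-+\lambda\big((1+y\beta)^\gamma-1\big)(Y_-+\mathcal U).
\end{equation}
For $C=\R$ this is the generator of \cite{lq}.\footnote{Strategies in \cite{lq} also satisfy $\int_0^T\lambda|\pi\beta|dt<\infty$. This does not change $J$, since $J^k\uparrow J$.} By Corollary \ref{cor}, a finite unconstrained value gives the conclusions of Theorem \ref{main} for every closed predictable constraint containing $0$, with no bound on the coefficients. A bound on the risk premium makes the uniqueness class explicit.

\begin{Corollary}
In this model, suppose that $|\mu+\lambda\beta|\le\Theta\sigma$ for a constant $\Theta$. Then $J$ is bounded, and it is the only solution of (\ref{bsde}) such that $\sup_{\rho\in\Tc}\E[Y_\rho^p]<\infty$ for some $p>1/(1-\gamma)$. Uniqueness can fail for $p=1/(1-\gamma)$.
\end{Corollary}

\begin{proof}
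Let $\gamma'\in(0,1)$. Since $(1+u)^{\gamma'}-1\le\gamma'u$, the function $\exp\big(\frac{\gamma'\Theta^2}{2(1-\gamma')}(T-t)\big)$ is a supersolution for the exponent $\gamma'$. So $J$ is bounded and $V(\gamma')<\infty$, and Corollary \ref{cor} applies. Given $Y$ and $p$, choose $\gamma'<1$ with $1/q:=1/p+\gamma/\gamma'<1$. By H\"older's inequality the variables $Y_\rho G^\pi_\rho$ are bounded in $L^q$. Thus $Y$ is regular and $Y=J$.

For the last assertion take $\mu=\beta=0$, $\sigma=1$ and $C=\R$. Then $J=1$ and $\hat f^Y=\gamma Z^2/(2(1-\gamma)Y_-)$ for $Y\ge1$. Let $L=\Ec(\int(T-s)^{-1}dW_s)$ on $[0,T[$ and $L_T=0$, which is a continuous local martingale. By It\^o's formula $Y=(1+L)^{1-\gamma}$ is a second solution, and $\E[Y_\rho^{1/(1-\gamma)}]\le2$. This is the mechanism of non-uniqueness found in \cite{fmw}.
\end{proof}

\section{The partial information case}

Let $\G=(\Gc_t)$ be a subfiltration of $\F$, with the usual conditions, to which $R$ is adapted. Then $R$ is a $\G$-semimartingale \cite{str}. An agent who observes $\G$ faces problem (\ref{pb}) in this filtration, with the weight $\bar D=\E[D|\Gc_T]$. Since Theorem \ref{main} needs no representation property, it applies directly. Its hypothesis is inherited from the full information problem.

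\begin{Proposition}
Suppose that Assumption \ref{ass} holds relative to $\G$, and that condition {\rm(i)} of Theorem \ref{main} holds under full information. Then all the assertions of Theorem \ref{main} hold for $(\G,\bar D)$. In particular the partially informed agent has an optimal strategy.
\end{Proposition}

\begin{proof}
A bounded $\G$-admissible strategy $\pi$ belongs to $\Ac$ and has the same wealth in both filtrations. So the variables $\bar DG_T^\pi=\E[DG^\pi_T|\Gc_T]$, for such $\pi$, are uniformly integrable. Uniform integrability passes to the closure in probability. By (\ref{trunc}) it therefore holds for all $\G$-admissible strategies.
\end{proof}

\begin{Remark}
In Section \ref{default}, suppose that the coefficients are bounded, that $N$ is $\G$-adapted, and that $\sigma$ and $\beta$ are $\G$-predictable. The generator in $\G$ is then (\ref{gendef}) with $\mu$ and $\lambda$ replaced by their $\G$-predictable projections. The Markovian and Lipschitz conditions on $\sigma$ and $\beta$ used in \cite{lq} are not needed.
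\end{Remark}

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proof of Proposition \ref{dp}}\label{appA}

We begin with three lemmas, which also serve in the other appendices.

\begin{Lemma}\label{sel}
Let $\Lambda$ have a $\Pc\otimes\Bc(\R^d)$-measurable graph, with $0\in\Lambda\subset\Cb$. Let $\varphi$ be a measurable function on this graph with values in $(-\infty,\infty]$ and $\varphi(0)=0$. Then $\hat\varphi=\sup_\Lambda\varphi$ has a predictable version, and there are bounded $\Lambda$-valued $\pi^n\in\Ac$ with $0\le\varphi(\pi^n)\uparrow\hat\varphi$ a.e. If the supremum is attained a.e., it is attained a.e.\ by a predictable $\Lambda$-valued process.
\end{Lemma}

\begin{proof}
On a complete $\sigma$-finite measure space, a product measurable set has a measurable projection and a measurable selection over this projection \cite[Theorems III.22 and III.23]{cv}. We apply this to the completion of $\Pc$, take predictable versions, and set the selections equal to $0$ where they leave $\Lambda$. This gives the first and last assertions. It also gives predictable selections $y^j$ with $\varphi(y^j)\ge j\wedge(\hat\varphi-1/j)$ a.e. Let $\pi^n$ be the first maximizer of $\varphi$ among $0$ and the $y^j\1_{|y^j|\le n}$, $j\le n$.
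\end{proof}

The computation in the next lemma follows \cite[Lemma 3.4]{nbell}. It holds for every exponent, and in particular for $C=\R^d$.

\begin{Lemma}\label{ito}
Let $Y\in\Sc^+$ and $I(y)=\int_{|x|>1}(Y_-+U(x))(1+y^\top x)^\gamma F(dx)\in[0,\infty]$.
\begin{enumerate}
\item[\rm(1)] A.e., $f^Y=I+I_0$ on $C^0$, where $I_0$ is continuous and $|I_0|$ is bounded on $\{|y|\le k\}$ by an $A$-integrable process $w^k$. The function $f^Y$ is invariant under translations by $\Nc$. Its restriction to any set on which it is finite is continuous.
\item[\rm(2)] For $\pi\in\Ac$ there is a semimartingale $\Gamma^\pi$ with
\[
d(YG^\pi)=G^\pi_-(dY+d\Gamma^\pi),\qquad d\Gamma^{\pi\1_E}=\1_E\,d\Gamma^\pi\quad\text{for }E\in\Pc .
\]
If $\pi$ is bounded, $\Gamma^\pi$ is special if and only if $f^Y(\pi)^+$ is $A$-integrable. In that case $\Gamma^\pi-\int f^Y(\pi)\,dA$ is a local martingale.
\end{enumerate}
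\end{Lemma}

\begin{proof}
As $Y$ is special, its running supremum is locally integrable. Hence so is the finite non-decreasing process
\begin{equation}\label{locint}
\sum\big(Y_-|h(\Delta R)|^2+|\Delta Y||h(\Delta R)|+Y\1_{|\Delta R|>1}\big).
\end{equation}
It follows that $\int\big(Y_-|h|^2+|U||h|+(Y_-+U)\1_{|x|>1}\big)dF$ is $A$-integrable.

Put $\phi(u)=(1+u)^\gamma-1$. For $|x|\le1$ and $u=y^\top x$, the integrand in (\ref{gen}) equals $Y_-(\phi(u)-\gamma u)+U\phi(u)$. The ratios $\phi(u)/u$ and $(\phi(u)-\gamma u)/u^2$ are bounded on $[-1,k]$. This gives the properties of $I_0$. The invariance under $\Nc$ is clear.

Suppose that $f^Y$ is finite on a set, and choose in this set a basis $y_1,\dots,y_m$ of its linear span. The functions $|y_i^\top x|^\gamma$ are integrable for the finite measure $(Y_-+U)\1_{|x|>1}F$. So $I$ is continuous on the set by dominated convergence. This proves (1).

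By the exponential formula, $G^\pi=\Ec(L^\pi)$ with
\[
L^\pi=\gamma\int\pi\,dR+\frac{\gamma(\gamma-1)}2\int\pi^\top c\pi\,dA+\sum\big(\phi(\pi^\top\Delta R)-\gamma\pi^\top\Delta R\big).
\]
The product rule gives the first part of (2) with $\Gamma^\pi=\int Y_-dL^\pi+[Y,L^\pi]$. Let $\pi$ be bounded. By the canonical representation of $R$, the process $\Gamma^\pi$ differs by a local martingale from
\[
\int\Big(\gamma\pi^\top(Y_-b+cZ)+\frac{\gamma(\gamma-1)}2Y_-\pi^\top c\pi\Big)dA+\sum\big(Y\phi(\pi^\top\Delta R)-\gamma Y_-\pi^\top h(\Delta R)\big).
\]
By (\ref{locint}), the last sum equals $\sum Y(1+\pi^\top\Delta R)^\gamma\1_{|\Delta R|>1}$ plus a process of locally integrable variation. By (\ref{U}), this non-decreasing process is locally integrable if and only if $I(\pi)$ is $A$-integrable. Taking compensators ends the proof.
\end{proof}

By the compensator of a supermartingale we mean the predictable non-decreasing process in its Doob--Meyer decomposition.

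\begin{Lemma}\label{super}
Let $Y\in\Sc^+$ with $Y_T=D$. Then $Y$ is a supersolution if and only if $YG^\pi$ is a supermartingale for every $\pi\in\Ac$. In that case the compensator of $YG^\pi$ is
\begin{equation}\label{comp}
\int G^\pi_-\Big(dK+\big(\hat f^Y-f^Y(\pi)\big)dA\Big).
\end{equation}
\end{Lemma}

\begin{proof}
Let $Y$ be a supersolution. For bounded $\pi$, Lemma \ref{ito} shows that $YG^\pi$ is a non-negative local supermartingale, hence a supermartingale. By (\ref{trunc}) and Fatou's lemma the same is true for every $\pi\in\Ac$. Moreover
\[
\1_{|\pi|\le k}\,d(YG^\pi)=\1_{|\pi|\le k}\,G_-^\pi\big(dY+d\Gamma^{\pi^{(k)}}\big).
\]
This identifies the compensator on each set $\{|\pi|\le k\}$ and gives (\ref{comp}).

For the converse, let $\pi\in\Ac$ be bounded. Put $\rho_0=0$ and $\rho_{j+1}=\inf\{t>\rho_j:\pi_t^\top\Delta R_t=-1\}\wedge T$. Almost surely $\rho_j=T$ for large $j$. Let $E_j=\,]\rho_j,\rho_{j+1}]$ and $\pi^j=\pi\1_{E_j}$. The process equal to $1/G_-^{\pi^j}$ on $E_j$ and to $0$ elsewhere is predictable and locally bounded. Integrating it against the supermartingale $YG^{\pi^j}$, we see that $\int\1_{E_j}d(Y+\Gamma^\pi)$ is a local supermartingale. Hence so is $Y+\Gamma^\pi$.

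Let $A^Y$ be the compensator of the supermartingale $Y=YG^0$. By Lemma \ref{ito}, $A^Y-\int f^Y(\pi)dA$ is non-decreasing. Apply this to the strategies given by Lemma \ref{sel} for $\varphi=f^Y$ and $\Lambda=\Cb$. By monotone convergence, $\hat f^Y$ is $A$-integrable and $K=A^Y-\int\hat f^YdA$ is non-decreasing.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dp}]
If $Y$ is a supersolution, Lemma \ref{super} gives $Y_t\ge\E[DG_T^\pi|\Fc_t]$ for $\pi\in\Ac_t$. Thus $Y_t\ge J(t)$ and $V<\infty$.

Suppose now that $V<\infty$. Strategies of $\Ac_\rho$ can be pasted along events of $\Fc_\rho$, so there are $\pi^n\in\Ac_\rho$ with
\begin{equation}\label{lattice}
\E[DG_T^{\pi^n}|\Fc_\rho]\uparrow J(\rho).
\end{equation}
Let $\theta\le\rho$ in $\Tc$ and $\pi\in\Ac$. Since $\pi\1_{]\theta,\rho]}+\pi^n\in\Ac_\theta$, monotone convergence gives
\begin{equation}\label{system}
\E[G^\pi_\rho J(\rho)|\Fc_\theta]\le G^\pi_\theta J(\theta).
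\end{equation}
If $\rho_n\downarrow\rho$ and $\pi\in\Ac_\rho$, then $G^\pi_{\rho_n}\to1$, so the terminal wealth of $\pi\1_{]\rho_n,T]}$ tends to $X_T^\pi$. Fatou's lemma and (\ref{system}) give $\E[J(\rho_n)]\to\E[J(\rho)]$. In particular the supermartingale $(J(t))$ has a c\`adl\`ag modification $J$.

We have $J(\rho)=J(t)$ on $\{\rho=t\}$, so $J(\rho)=J_\rho$ if $\rho$ takes finitely many values. In general, take such times $\rho_n\downarrow\rho$. Then (\ref{system}) and Fatou's lemma give $J(\rho)\ge J_\rho$, while $\E[J(\rho)]=\lim\E[J_{\rho_n}]\le\E[J_\rho]$. So $J(\rho)=J_\rho$.

By (\ref{system}) and Lemma \ref{super}, $J$ is a supersolution, and it is minimal by the first paragraph. It dominates the strictly positive martingale $\E[D|\Fc_t]$, so $J>0$ and $J_->0$. The convergence of $J^k(t)$ follows from (\ref{trunc}) and Fatou's lemma.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

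The following elementary inequality is used twice.

\begin{Lemma}\label{proj}
Let $S\ge0$ be a c\`adl\`ag supermartingale with compensator $A^S$. Let $H$ be predictable, c\`adl\`ag and non-decreasing, with $S_-dH\le dA^S$. Then, for $\theta\le\rho$ in $\Tc$,
\[
\E[S_\rho(H_\rho-H_\theta)]\le\E[S_\theta-S_\rho].
\]
\end{Lemma}

\begin{proof}
The predictable projection of the random variable $S_\rho$ is the left limit of the martingale $\E[S_\rho|\Fc_t]$. It is at most $S_-$ on $]0,\rho]$. So the left side is at most $\E\int_{]\theta,\rho]}S_-dH\le\E[A^S_\rho-A^S_\theta]\le\E[S_\theta-S_\rho]$.
\end{proof}

We first remove the process $K$ from the decomposition of the supersolution $J$.

\begin{Lemma}\label{noK}
Let $V<\infty$ and $\rho\in\Tc$. If $\{J_\rho G^\pi_\rho:\pi\in\Ac\}$ is uniformly integrable, then $K_\rho=0$.
\end{Lemma}

\begin{proof}
Fix $\varepsilon>0$ and put
\[
B=\{K_\rho\ge\varepsilon\},\qquad\theta=\inf\{t:K_{t\wedge\rho}\ge\varepsilon\}\wedge T .
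\]
Since $K$ is predictable and right-continuous, $\theta$ is a strictly positive predictable time, and $B=\{K_{\theta\wedge\rho}\ge\varepsilon\}$ belongs to $\Fc_{\theta-}\cap\Fc_\rho$. Let $(\theta'_m)$ announce $\theta$ and put $\theta_m=\theta'_m\wedge\rho$. Then
\[
p_m:=\P(B|\Fc_{\theta_m})=\P(B|\Fc_{\theta'_m})\to\1_B\quad\text{a.s.}
\]
On $B$ we have $K_{\theta_m}<\varepsilon\le K_\rho$. So $\xi_m=\int_{]\theta_m,\rho]}dK/J_-$ is strictly positive on $B$.

Fix $m$, take $\pi^n\in\Ac_{\theta_m}$ as in (\ref{lattice}), and put $S^n=JG^{\pi^n}$. By the supermartingale property, $\E[S^n_\rho|\Fc_{\theta_m}]$ lies between $\E[DG_T^{\pi^n}|\Fc_{\theta_m}]$ and $J_{\theta_m}$. It therefore tends to $J_{\theta_m}$ in $L^1$. By (\ref{comp}) and Lemma \ref{proj} with $dH=dK/J_-$,
\[
\E[S^n_\rho\,\xi_m]\le\E[J_{\theta_m}-S^n_\rho]\to0\qquad(n\to\infty).
\]
Thus $S^n_\rho\1_B\to0$ in probability, and in $L^1$ by uniform integrability. Consequently
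\[
\E[p_mD]\le\E[p_mJ_{\theta_m}]=\lim_n\E[p_mS^n_\rho]\le\sup_{\pi\in\Ac}\E\big[|p_m-\1_B|\,J_\rho G^\pi_\rho\big].
\]
As $m\to\infty$ the right side tends to $0$, again by uniform integrability. Hence $\E[D\1_B]=0$ and $\P(B)=0$.
\end{proof}

In the next two lemmas, $Y$ is any regular solution. By Proposition \ref{dp}, $Y\ge J$, so $1/Y_-$ is locally bounded. We write $f=f^Y$, $\hat f=\hat f^Y$, $z=Z/Y_-$ and $r=1+U/Y_-$. Since $Y>0$, formula (\ref{U}) shows that, a.e., $r(x)>0$ for $F$-almost all $x$. Define
\[
\Lambda=\{y\in\Cb:f(y)\ge0\},\qquad
\eta(y)=\frac{\gamma^2}4\,y^\top cy+\int r(x)\big((1+y^\top x)^{\gamma/2}-1\big)^2F(dx).
\]
The set $\Lambda$ contains $0$ and every maximizer of $f$ over $\Cb$. The function $\eta$ plays the role of the Hellinger process in the theory of contiguity \cite[Chapters IV and V]{js}.

\begin{Lemma}\label{hell}
The process $\hat\eta=\sup_\Lambda\eta$ is $A$-integrable.
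\end{Lemma}

\begin{proof}
\emph{Step 1: the exponent $\gamma/2$.} Let $\tilde f$ be given by (\ref{gen}) with the same $Y$ and with $\gamma/2$ in place of $\gamma$. From $g^2-1=2(g-1)+(g-1)^2$ we get
\begin{equation}\label{half}
f=2\tilde f+Y_-\eta .
\end{equation}
On $\Cb$ all three terms are a.e.\ finite, and $\hat f-\tilde f\ge\frac12Y_-\eta$ because $\hat f\ge f^+$.

Let $\pi\in\Ac$ be bounded. By Lemma \ref{ito} for the two exponents, $\eta(\pi)$ is $A$-integrable and $S=Y(X^\pi)^{\gamma/2}$ is a supermartingale with
\[
dA^S=(X_-^\pi)^{\gamma/2}\big(\hat f-\tilde f(\pi)\big)dA\ge\tfrac12S_-\eta(\pi)\,dA .
\]
Lemma \ref{proj} gives
\begin{equation}\label{ruin}
\E\Big[Y_\rho(X^\pi_\rho)^{\gamma/2}\int_0^\rho\eta(\pi)\,dA\Big]\le2Y_0,\qquad\rho\in\Tc .
\end{equation}

\emph{Step 2: the jumps of $A$.} The predictable projection of $Y$ is ${}^pY=Y_--\hat f\Delta A$, and it is strictly positive. By (\ref{U}), $\Delta A\int(Y_-+U)dF\le{}^pY$. With (\ref{good}) this gives $\tilde f\Delta A\ge-{}^pY$. So (\ref{half}) yields
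\begin{equation}\label{atom}
\hat\eta\,\Delta A\le\frac{\hat f\Delta A+2\,{}^pY}{Y_-}\le2 .
\end{equation}

\emph{Step 3: a lower bound.} Since $\hat f\Delta A<Y_-$, the process $\Pi=1/\Ec(-\int\hat f\,dA/Y_-)$ is finite, predictable and non-decreasing. It satisfies $\Pi_0=1$ and $Y_-d\Pi=\Pi\hat f\,dA$. It is locally bounded, so it suffices to prove $\int_0^\rho\hat\eta\,dA<\infty$ when $\rho\in\Tc$ and $\Pi_\rho\le a$ for a constant $a$.

Let $\pi\in\Ac$ be bounded and $\Lambda$-valued. We have
\[
d(\Pi YG^\pi)=\Pi\,d(YG^\pi)+Y_-G^\pi_-\,d\Pi .
\]
By (\ref{comp}) with $K=0$, the drift of this process is $\Pi G_-^\pi f(\pi)\,dA\ge0$. Stopped at $\rho$, the process is of class (D) by regularity, so it is a submartingale. If moreover $\pi\in\Ac_\theta$ with $\theta\le\rho$, then
\begin{equation}\label{lower}
\E[D|\Fc_\theta]\le Y_\theta\le a\,\E[Y_\rho G^\pi_\rho|\Fc_\theta].
\end{equation}

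\emph{Step 4: conclusion.} Put $H_t=\int_0^t\hat\eta\,dA\in[0,\infty]$ and
\[
B=\{H_\rho=\infty\},\qquad\theta_m=\inf\{t:H_t>m\}\wedge\rho,\qquad B_m=\{\theta_m<\rho\}\in\Fc_{\theta_m}.
\]
By (\ref{atom}), $H_{\theta_m}\le m+2$. Hence $B_m\downarrow B$, and $\int_{]\theta_m,\rho]}\hat\eta\,dA=\infty$ on $B$.

Lemma \ref{sel} gives bounded $\Lambda$-valued strategies $\pi^n$ with $\eta(\pi^n)\uparrow\hat\eta$. Put $\pi^{m,n}=\pi^n\1_{]\theta_m,\rho]}$. For fixed $m$, the integral $\int_0^\rho\eta(\pi^{m,n})dA$ increases to $\infty$ on $B$. By (\ref{ruin}), $Y_\rho G_\rho^{\pi^{m,n}}\1_B\to0$ in probability as $n\to\infty$. By regularity the convergence holds in $L^1$. We integrate (\ref{lower}) for $\pi^{m,n}$ over $B_m$ and let $n\to\infty$, which gives
\[
\E[D\1_B]\le a\sup_{\pi\in\Ac}\E\big[Y_\rho G^\pi_\rho\1_{B_m\setminus B}\big].
\]
The right side tends to $0$ as $m\to\infty$, so $\P(B)=0$.
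\end{proof}

\begin{Lemma}\label{max}
Every predictable $\Lambda$-valued process is admissible, and $f$ attains its supremum over $\Cb$ a.e.
\end{Lemma}

\begin{proof}
Put
\[
v(y)=y^\top cy+\int(|y^\top x|^2\wedge1)F(dx),\qquad
\ell(y)=y^\top b+\int y^\top x\,(\1_{|y^\top x|\le1}-\1_{|x|\le1})F(dx).
\]
A predictable process $\pi$ is $R$-integrable if and only if $v(\pi)+|\ell(\pi)|$ is $A$-integrable \cite[Theorem III.6.30]{js}.

The process $w=z^\top cz+\int(\sqrt r-1)^2dF$ is $A$-integrable. Indeed $(\sqrt s-1)^2\le|s-1|\wedge|s-1|^2$, so $\sum(\sqrt{Y/Y_-}-1)^2$ is locally integrable. The function $(\sqrt s-1)^2$ is convex, and $r$ is the conditional expectation of $Y/Y_-$ under the Dol\'eans measure of the jumps of $R$. Jensen's inequality gives the claim.

Below, $\kappa$ denotes constants which depend only on $\gamma$. For $u=y^\top x\ge-1$ and $g=(1+u)^{\gamma/2}$, we have $|u|\wedge1\le\kappa|g-1|$. Hence
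\[
u^2\wedge1\le2r(u^2\wedge1)+2(\sqrt r-1)^2\le\kappa\,r(g-1)^2+2(\sqrt r-1)^2,
\]
and $v\le\kappa(\eta+w)$. Next, for $y\in\Cb$,
\[
\frac{f(y)}{Y_-}-\gamma\ell(y)=\gamma y^\top cz+\frac{\gamma(\gamma-1)}2y^\top cy+\int\big[r(g^2-1)-\gamma u\1_{|u|\le1}\big]F(dx).
\]
For $u>1$ the integrand lies between $0$ and $\kappa\,r(g-1)^2$. For $|u|\le1$ it equals $r(g^2-1-\gamma u)+\gamma(r-1)u$, where $|g^2-1-\gamma u|\le\kappa u^2$ and
\[
|(r-1)u|\le|\sqrt r-1|\big(2\sqrt r\,|u|+|\sqrt r-1|\big)\le ru^2+2(\sqrt r-1)^2 .
\]
Altogether,
\begin{equation}\label{bound}
v(y)+|\ell(y)|\le\kappa\big(\hat f/Y_-+\hat\eta+w\big)\qquad\text{for }y\in\Lambda .
\end{equation}
The right side is $A$-integrable by Lemma \ref{hell}. This proves the first assertion.

For the second we use a scaling argument of the kind found in \cite{kk,nlevy}. Fix $(\omega,t)$ outside the exceptional null sets. By Lemma \ref{ito}, $f$ is finite and continuous on the closed set $(\Cb+\Nc)\cap\Nc^\perp$, and it takes the same values there as on $\Cb$. So it suffices to show that
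\[
\Lambda'=\{y\in(\Cb+\Nc)\cap\Nc^\perp:f(y)\ge0\}
\]
is bounded. The functions $\eta$, $v$ and $\ell$ are invariant under $\Nc$. They are bounded on $\Lambda'$, by $\hat\eta<\infty$ and (\ref{bound}).

Suppose that $y_n\in\Lambda'$, $|y_n|\to\infty$ and $e_n=y_n/|y_n|\to e$. The bound on $\eta$ gives $ce=0$. Since $y_n^\top x\ge-1$ for $F$-almost all $x$, we have $y_n^\top x\to+\infty$ for $F$-almost all $x$ with $e^\top x\ne0$. Fatou's lemma in $\eta(y_n)$ and $r>0$ then give $F(e^\top x\ne0)=0$. Finally, by the Cauchy--Schwarz inequality,
\[
\Big|\frac{\ell(y_n)}{|y_n|}-e_n^\top b\Big|\le\frac{F(|x|>1)}{|y_n|}+\Big(\int|e_n^\top h|^2dF\Big)^{1/2}v(y_n)^{1/2}\to0 .
\]
So $e^\top b=0$. Thus $e$ is a unit vector in $\Nc\cap\Nc^\perp$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Taking $\rho=T$ shows that (iii) implies (i).

Assume (i), so that $V<\infty$. By (\ref{lattice}), each $J_\rho G_\rho^\pi$ is the increasing limit of conditional expectations of elements of the family in (i). Hence $J$ is regular. By Lemma \ref{noK} with $\rho=T$, it is a solution. This proves (iii). Minimality follows from Proposition \ref{dp}.

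Let $Y$ be any regular solution. By Lemmas \ref{max} and \ref{sel}, $f^Y$ has a predictable maximizer $\hat\pi$ over $\Cb$. Every such maximizer is $\Lambda$-valued a.e., hence admissible. Fix $t$ and put $\pi=\hat\pi\1_{]t,T]}$. The supermartingale $YG^\pi$ is of class (D), and by (\ref{comp}) its compensator is constant on $[t,T]$. Hence $Y_t=\E[DG^\pi_T|\Fc_t]\le J_t$, and so $Y=J$. This proves (a), and the case $t=0$ proves (b). Since $JG^\pi$ is of class (D) for every $\pi\in\Ac$, formula (\ref{comp}) gives (\ref{loss}) and (c).

Condition (i) is preserved when $D$ is replaced by $D\,d\Q/d\P$, with $\Q$ as in (ii). So (b) shows that (i) implies (ii).

It remains to prove that (ii) implies (i). This is an argument of the type of James' theorem, as used for risk measures by Jouini, Schachermayer and Touzi \cite{jst}. We use the inequality of Simons \cite{sim}. Let $(x_n)$ be a uniformly bounded sequence of real functions on a set $E$. If $\sum\lambda_nx_n$ attains its supremum on $E$ whenever $\lambda_n\ge0$ and $\sum\lambda_n=1$, then
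\begin{equation}\label{simons}
\sup_E\,\limsup_nx_n\ \ge\ \inf_{x\in\conv\{x_n\}}\,\sup_Ex .
\end{equation}

Suppose that (ii) holds and (i) fails. Then $V<\infty$, and there are $\delta>0$ and events $B'_n$ with $\P(B'_n)\le2^{-n}$ and $\sup_\pi\E[DG_T^\pi\1_{B'_n}]\ge\delta$. Put $B_n=\bigcup_{j\ge n}B'_j$, $E=\Ac$ and
\[
x_n(\pi)=\E\big[(\1_{B_n}+1/n)\,DG^\pi_T\big].
\]
Each variable $\sum\lambda_n(\1_{B_n}+1/n)$ lies between the positive constant $\sum\lambda_n/n$ and $2$. After normalization it is a density as in (ii), so (\ref{simons}) applies. Its left side is $0$, because $x_n(\pi)\to0$ for each $\pi$. Its right side is at least $\delta$, because a convex combination of $\1_{B_1},\dots,\1_{B_n}$ dominates $\1_{B_n}$. This contradiction ends the proof.
\end{proof}

\section{Proof of Proposition \ref{crit}}\label{appC}

The averaging argument in the next lemma is taken from Kramkov and Schachermayer \cite{ks03}.

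\begin{Lemma}\label{convex}
Let $\gamma<1$, $\rho\in\Tc$, and let $\zeta\ge0$ be a random variable. Suppose that $\E[\zeta G^\pi_\rho]$ is bounded over the predictable $R$-integrable processes $\pi$ with values in $\conv\Cb$. Then $\{\zeta G^\pi_\rho:\pi\in\Ac\}$ is uniformly integrable.
\end{Lemma}

\begin{proof}
After a change on a null set, admissible strategies take their values in $\Cb$. So the family is bounded in $L^1$. If it is not uniformly integrable, there are $\delta>0$, strategies $\pi^i$ and disjoint events $B_i$ with $\E[\zeta G_\rho^{\pi^i}\1_{B_i}]\ge\delta$.

The average $\frac1n\sum_{i\le n}X^{\pi^i}$ is the wealth of $\pi=\sum_{i\le n}X_-^{\pi^i}\pi^i\big/\sum_{i\le n}X_-^{\pi^i}$, with $0/0=0$. This process is $R$-integrable and takes its values in $\conv\Cb$. But $\E[\zeta G^\pi_\rho]\ge n^{1-\gamma}\delta$, which is unbounded in $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{crit}]
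We first find an $A$-integrable process $\chi\ge0$ with $f^J\le\chi$ on $\conv\Cb$. If $R$ is continuous, maximizing the quadratic function $f^J$ over $\R^d$ gives
\[
\chi=\frac{\gamma J_-}{2(1-\gamma)}\,(\alpha+Z/J_-)^\top c\,(\alpha+Z/J_-).
\]
Suppose instead that $C\subset\{|y|\le k\}$. By Carath\'eodory's theorem, a point $y\in\conv\Cb$ is a convex combination of $d+1$ points $y_i\in\Cb$. With the notation of Lemma \ref{ito}, $I(y)\le\sum_iI(y_i)$. So we can take $\chi=(d+1)(\hat f^J+w^k)+w^k$.

Put $\Pi=1/\Ec(\int\chi\,dA/J_-)$, so that $J_-d\Pi=-\Pi\chi\,dA$. Let $\pi$ be bounded and predictable with values in $\conv\Cb\subset C^0$. Since $J$ is a supermartingale, Lemma \ref{ito} shows that the drift of $\Pi JG^\pi$ is at most $\Pi G_-^\pi(f^J(\pi)-\chi)\,dA\le0$. This non-negative process is thus a supermartingale.

Let $\rho\in\Tc$ satisfy $1/\Pi_\rho\le a$ for a constant $a$. Then $\E[J_\rho G^\pi_\rho]\le aV$. By (\ref{trunc}) and Fatou's lemma, this bound extends to all $R$-integrable $\pi$ with values in $\conv\Cb$. Lemma \ref{convex} with $\zeta=J_\rho$ and Lemma \ref{noK} give $K_\rho=0$. As $1/\Pi$ is locally bounded, $K=0$. So $J$ is a solution, and it is minimal by Proposition \ref{dp}.
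\end{proof}

\end{document}
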